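# Markovian Pandora's Box on Infinite Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhang, Morgenstern and Xu solve the Markovian Pandora's Box problem on a finite forest in time polynomial in the number of boxes. We remove the dependence on the number of boxes in two settings, both with nonnegative costs and rewards.

First, suppose the forest is generated from finitely many box types with rational data, so that it may be exponentially large or infinite. We compute a policy within an additive $\varepsilon$ of the fully adaptive optimum, in time polynomial in the description length and $\log(1/\varepsilon)$. No mixing assumption is needed. The algorithm is exact on explicitly listed forests, and exact with high probability after an exponentially small random perturbation of the costs. Worst-case exact optimization is polynomial-time equivalent to PosSLP.

Second, suppose the transitions are static and irreducible, while the shape and the costs are arbitrary. We show that truncating the forest at depth $O(H\log(1/\delta))$ loses at most $2\delta$ times the largest reward, where $H$ bounds the time to hit that reward. This depth is optimal up to a constant factor. The previous truncation guarantee for forests was a $1/2$-approximation.

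## 1 Introduction

In Weitzman's Pandora's Box problem [Wei79], a searcher pays to open boxes with random rewards and keeps the best reward she finds. Boodaghians et al. [BFLL20] added order constraints. Yang et al. [YZMX25] then let the reward of a box depend on the reward of the box that unlocks it. Their main theorem gives an optimal fully adaptive policy on a forest, in time polynomial in the numbers of boxes and reward values.

That theorem needs the forest to be listed box by box, whereas search spaces are often given by rules. If every checkpoint of a training run can be continued in two ways, a one-line description produces $2^D$ boxes at depth $D$. Without a depth limit it produces infinitely many.

**Recursive Forests.** We give each box one of finitely many *types*. The type determines its cost and the joint law of its reward and of the boxes it unlocks. This model contains every explicitly listed Markov forest. It also contains infinite regular trees with a static transition matrix and a constant cost, and forests whose shape is random.

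**Obstacles to Backward Induction.** An infinite forest need not have leaves from which to start. Its value can be irrational: a free box that is equally likely to hold reward $1$, nothing, or two copies of itself has value $(\sqrt5-1)/2$. Even exact reservation values do not suffice. Let a free, empty box of type $a$ unlock another $a$ and a free box $b$ with reward $1$. Both types have reservation value $1$, but breaking ties toward $a$ earns nothing.

### 1.1 Results

Throughout, $\mathrm{OPT}$ is the supremum of the expected payoff over all fully adaptive policies.

#### 1.1.1 Recursive Forests: Polynomial Time via Implied Costs

Our policies are *priority rules*, which consist of an order on types and a stopping cutoff for each type.

**Theorem 1.1 (Recursive Forests).** Consider a recursive forest (Problem 2.2) of encoding length $L$, with nonnegative rational costs and rewards, and let $\varepsilon=2^{-j}$ with $j\ge1$. A deterministic algorithm computes the following in $\mathrm{poly}(L,\log(1/\varepsilon))$ bit operations:

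- a priority rule that stops almost surely and has expected payoff at least $\mathrm{OPT}-\varepsilon$;
- the value $\mathrm{OPT}$ and the generalized reservation value of every type, each to within $\varepsilon$.

The rule is exactly optimal for some costs $c'$ with $c_a-\varepsilon\le c'_a\le c_a$ for every type $a$.

Costs may be zero, transitions may be reducible or periodic, and the forest may be infinite with positive probability. The next theorem addresses when the error can be removed.

**Theorem 1.2 (Exact Optimization).** Consider recursive forests as above, with $m$ types and $k$ reward values (counting $0$).

1. Given a bound $n$ on the number of boxes in every realization, an optimal priority rule can be computed in time $\mathrm{poly}(L,n)$.
2. Add to the cost of each type an independent, uniformly random multiple of $2^{-2b}$ in $[0,2^{-b})$. In time $\mathrm{poly}(L,b)$ one can compute a rule that is exactly optimal for the perturbed instance with probability at least $1-2^{-b}((m+1)(k+1))^{2m}$.
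3. Computing an optimal priority rule, and deciding whether $\mathrm{OPT}>0$, are each polynomial-time Turing equivalent to PosSLP. Hardness holds for finite recursive forests with at most two children per box, rewards in $\{0,1,2\}$, and all costs equal to $1/2$.

Part 1 contains the main theorem of [YZMX25]. PosSLP asks whether a straight-line program over $+,-,\times$, starting from $1$, outputs a positive integer [ABKM09]. By Part 3, the error in Theorem 1.1 can be removed in general if and only if PosSLP is in P.

#### 1.1.2 Static Transition: Near-Optimal Truncation with Arbitrary Costs

Our second result allows a different cost at every box. Let $G|t$ consist of the boxes of depth at most $t$, where roots have depth $1$.

**Theorem 1.3 (Truncation).** Let $G$ be a finite or infinite Markov forest (Problem 2.1) with arbitrary nonnegative costs. Suppose every directed line of $H$ boxes contains the largest reward $v_k$ with probability at least $3/4$, whatever reward precedes it (Assumption 6.1). For $\delta\in(0,1/2]$ and $t=H\lceil17\log_2(1/\delta)\rceil$,
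$$\mathrm{OPT}(G|t)\ \ge\ \mathrm{OPT}(G)-2\delta v_k .$$
If $G$ has $q$ roots, at most $\Delta\ge2$ children per box, and rational data of at most $b$ bits each, then a policy with this guarantee can be computed in time $\mathrm{poly}(q,k,b)\cdot(1/\delta)^{O(H\log\Delta)}$.

Static irreducible transitions always admit such an $H$. For static, irreducible and aperiodic transitions, [YZMX25, Theorem 1.2] states a $1/2$-approximation on forests, with a further additive loss $q\delta$, in time $\Delta^{\mathrm{polylog}(1/\delta)}$. Theorem 1.3 removes both the factor $1/2$ and the factor $q$ from the guarantee. Our subgraph is larger than theirs, since it keeps every box up to depth $t$.

### 1.2 Literature Review

**Pandora's Box on Trees.** The closest work is [YZMX25], which builds on [BFLL20]. Capped values are due to Kleinberg, Waggoner and Weyl [KWW16], in the spirit of Weber [Web92]. They were developed for multi-stage boxes in [BW24, VCRF26] and for trees by Zhang [Zha26]. Lemma 3.2 adapts this argument to arbitrary thresholds and infinite forests.

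**Branching Bandits.** We claim no new index theorem. Optimality of index policies for branching bandits is due to Weiss [Wei88]; see also [KO03] and the application in [MK21]. Ordering types from the highest index downward is also classical [Wei88, BN96], and our algorithm follows that scheme. With recursive types, the scheme compares solutions of nonlinear equations exactly, and we know of no earlier polynomial bound on the bit complexity of the problem. Choo et al. [CPW+25] compute the indices of a discounted problem on explicit forests in time quadratic in the number of vertices. Our contribution is a version of the scheme that is stable under rounding, together with the classification in Theorem 1.2.

**Branching Processes.** Etessami, Stewart and Yannakakis [ESY12, ESY15] approximate extinction and reachability probabilities in polynomial time. Lemma 4.2 is a special case of their work, and we include a proof by their method. Our connection with PosSLP adapts techniques from [EY09, ESY12]. These papers do not treat a searcher who pays for each vertex and chooses which vertices to visit.

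## 2 Problem Formulation

A box is *available* if it is unopened and is either a root or a child of an opened box. A policy repeatedly opens an available box or stops, using everything it has seen. Let $\mathcal O$ be the set it opens, and let $x_0\ge0$ be an outside option, equal to $0$ unless stated otherwise. The payoff is
$$M-\sum_{u\in\mathcal O}c_u,\qquad M=\max\Big\{x_0,\ \max_{u\in\mathcal O}R_u\Big\}.$$
There are finitely many reward values, so the payoff is defined, possibly as $-\infty$, even when $\mathcal O$ is infinite.

**Problem 2.1 (Markov Forest [YZMX25]).** The boxes form a rooted forest with finitely many roots and finitely many children per box. Box $u$ has a cost $c_u\ge0$ and a reward $R_u$ among $0\le v_1<\dots<v_k$. Root rewards are independent. Every other reward is drawn from its parent's reward by a known transition matrix, using fresh randomness. The instance is *explicit* if it is finite and listed box by box. Transitions are *static* if each tree uses a single matrix.

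As in the proofs of [YZMX25], each box has at most one parent, and sibling subtrees are conditionally independent.

**Problem 2.2 (Recursive Forest).** There are $m$ types. Type $a$ has a cost $c_a\ge0$ and a finite list of *outcomes*. Outcome $j$ has probability $p_{aj}>0$, reward $r_{aj}\ge0$, and $n_{ajb}$ children of each type $b$. Every box draws its outcome independently given its type, and opening the box reveals the outcome. The input also gives the number of roots of each type. All numbers are rational and written in binary.

An explicit Markov forest becomes a recursive forest of polynomial size if we use one type for each pair (box, parent's reward). The infinite $d$-ary tree with a static matrix and a constant cost needs $k+1$ types. A complete $d$-ary tree of depth $D$, with costs and matrices depending on depth, needs at most $kD$ types.

**Notations.** In a recursive forest, $\mathcal V$ is the set of rewards together with $0$, and $k=|\mathcal V|$. We assume $V=\max\mathcal V>0$. Let $p$ be the smallest outcome probability, and put $T=m/p^m$. Then $\log T=\mathrm{poly}(L)$. A quantity attached to a type is also attached to each box of that type.

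The *generalized reservation value* $\sigma_a$ is the infimum of those $x_0\ge0$ for which $\mathrm{OPT}=x_0$ when there is a single root, of type $a$.

A *priority rule* is a list of distinct types, each with a cutoff. It selects an available box whose type is earliest in the list, and opens it if its cutoff exceeds the best value held so far. Otherwise, or if no listed type is available, it stops. When $x_0=0$, only the position of each cutoff relative to $\mathcal V$ matters. Hence a rule has a short description, and there are at most $Q=((m+1)(k+1))^m$ rules.

## 3 Thresholds and Implied Costs

We first reverse the problem. Given thresholds, we identify costs for which those thresholds are optimal.

### 3.1 Implied Costs

**Definition 3.1 (Capped Value and Implied Cost).** Fix thresholds $\theta\in[0,V]^m$ and sample the whole forest. The *bottleneck* of a downward path $u_0,\dots,u_d$ is $\min\{\theta_{u_0},\dots,\theta_{u_d},R_{u_d}\}$. Let $\kappa_u$ be the largest bottleneck of a path starting at $u$, and put
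$$Y_u=\max\Big\{R_u,\ \max_{w\text{ child of }u}\kappa_w\Big\},\qquad\text{so that}\qquad \kappa_u=\min\{\theta_u,Y_u\}.$$
The laws of these variables depend only on the type of $u$. Define
$$\hat c_a=\mathbb E(Y_a-\theta_a)_+,\qquad K=\max\Big\{x_0,\ \max_{u\text{ root}}\kappa_u\Big\},\qquad W=\mathbb EK.$$
We call $\hat c_a$ the *implied cost* of type $a$.

A *threshold policy* opens an available box of largest threshold as long as that threshold strictly exceeds the best value held.

**Lemma 3.2 (Amortization).** Under the costs $\hat c$, every policy has expected payoff at most $W$. A threshold policy that stops almost surely has expected payoff $W$.

*Proof.* When a policy chooses a box, it has seen nothing of that box's subtree. Conditioning on the history at each step and summing nonnegative terms gives
$$\mathbb E\sum_{u\in\mathcal O}\hat c_u=\mathbb E\sum_{u\in\mathcal O}(Y_u-\theta_u)_+ .$$
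It therefore suffices to prove
$$M-\sum_{u\in\mathcal O}(Y_u-\theta_u)_+\le K, \tag{1}$$
with equality on every finite run of a threshold policy.

If $M=x_0$, then (1) is clear. Otherwise, let $u_0,\dots,u_d$ be the path from a root to an opened box with reward $M$. We have $(Y_u-\theta_u)_+=Y_u-\kappa_u$, as well as $\kappa_{u_{i+1}}\le Y_{u_i}$ and $M\le Y_{u_d}$. So the terms along this path sum to at least $M-\kappa_{u_0}$, which proves (1).

Now fix a finite run of a threshold policy and a level $x\ge0$. Call a moment *safe* if the best value exceeds $x$ or some available box has $\kappa>x$. We claim that after a safe moment the policy opens only boxes with threshold above $x$, and ends with $M>x$. Indeed, while the best value is at most $x$, some path with bottleneck above $x$ has an available first unopened box. The policy therefore continues, with a threshold above $x$. Once the best value exceeds $x$, the stopping rule allows only thresholds above $x$.

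Let $N_x$ count the opened boxes with $\theta_u\le x<Y_u$. The moment after such a box is opened is safe. Hence $N_x\le1$, and $N_x=1$ implies $M>x$. If $K>x$, the initial moment is safe, so $N_x=0$ and $M>x$. In all cases
$$\mathbf 1[M>x]-N_x\ge\mathbf 1[K>x].$$
Integrating over $x\ge0$ gives the reverse of (1). ∎

### 3.2 Schedules

An error in the cost of a type is paid every time that type is opened. We therefore need a tie-breaking order that bounds the number of openings.

**Definition 3.3 (Schedule).** A *schedule* is a list $a_1,\dots,a_\ell$ of distinct types with thresholds $V\ge\theta_{a_1}\ge\dots\ge\theta_{a_\ell}>0$, in which each $a_i$ has a *witness*. A witness is an outcome of $a_i$ that has reward at least $\theta_{a_i}$, or has a child whose type is among $a_1,\dots,a_{i-1}$. Unlisted types have threshold $0$.

The list and its thresholds form a priority rule, and this rule is a threshold policy.

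**Lemma 3.4 (Termination).** For any roots and any outside option, the rule of a schedule opens at most $T$ boxes in expectation. Moreover, $\Pr[\kappa_a=\theta_a]\ge p^m$ for every listed type $a$.

*Proof.* Suppose the rule opens a box of type $a_i$ and its witness occurs. Then either an earlier type becomes available, or the best value becomes at least $\theta_{a_i}$. In both cases the next box opened, if there is one, has an earlier type. So $m$ consecutive witnesses force a stop. From every history, the rule thus stops within $m$ openings with probability at least $p^m$. This gives the bound $T$.

For the second claim, $\kappa_{a_i}=\theta_{a_i}$ holds if the witness occurs and, in the case of an earlier child $w$, also $\kappa_w=\theta_w$. By induction on $i$, this has probability at least $p^i$. ∎

**Lemma 3.5 (Approximate Certificate).** Suppose a schedule satisfies $\hat c_a\le c_a$ for all types, and $\hat c_a\ge c_a-\delta$ for listed types. Then, for any roots and any outside option, the expected payoff $U$ of its rule satisfies
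$$W-\delta T\le U\le\mathrm{OPT}\le W.$$
The rule is exactly optimal for some costs $c'$ with $c_a-\delta\le c'_a\le c_a$. Also, $\theta_a-\delta T/p^m\le\sigma_a\le\theta_a$ for every type $a$.

*Proof.* Let $c'_a=\hat c_a$ for listed types and $c'_a=c_a$ for the others. Since $\hat c\le c'\le c$, Lemma 3.2 bounds every policy by $W$ under both $c'$ and $c$. The rule stops almost surely and opens only listed types, so it earns $W$ under $c'$. By Lemma 3.4, it earns at least $W-\delta T$ under $c$.

Now take a single root of type $a$. If $x_0=\theta_a$, then $W=x_0$, so $\sigma_a\le\theta_a$. If $0\le x_0<\theta_a-\delta T/p^m$, then $a$ is listed and
$$\mathrm{OPT}\ge W-\delta T\ge x_0+p^m(\theta_a-x_0)-\delta T>x_0 .\qquad∎$$

## 4 Optimization for Recursive Forests

By Lemma 3.5, it is enough to match the implied costs to the true costs. We do not need to find the true order of the reservation values.

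### 4.1 Algorithm for Recursive Forests

We lower a level $x$ from $V$ to $0$ and append types to a list $S$. Given $S$ and $x$, call a type outside $S$ *eligible* if one of its outcomes has reward at least $x$ or has a child in $S$. Let $E$ be the set of eligible types, and consider the system
$$z_a=\sum_{j:\ r_{aj}<x}p_{aj}\prod_{b\in S}z_b^{\,n_{ajb}},\qquad a\in S\cup E. \tag{2}$$

**Definition 4.1 (Leaky System).** Let $F$ be a polynomial map with nonnegative rational coefficients and $F(\mathbf 1)\le\mathbf 1$. Draw an arc $a\to b$ if $z_b$ occurs in $F_a$. The system $z=F(z)$ is *leaky* if every variable has a path, possibly empty, to some $b$ with $F_b(\mathbf 1)<1$.

**Lemma 4.2 (Solving Leaky Systems, after [ESY12]).** A leaky system has a unique solution $z^*$ in the unit cube, and every coordinate of $z^*$ is below $1$. Let $s$ be the encoding length of the system, with exponents in binary.

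1. In $\mathrm{poly}(s,j)$ bit operations one can compute a dyadic vector $z$ with $0\le z\le z^*$ and $\|z^*-z\|_\infty\le2^{-j}$.
2. With $\mathrm{poly}(s,j)$ exact rational operations and comparisons one can compute $z$ with $0\le z\le z^*$ and $\|z^*-z\|_\infty\le2^{-2^j}$.

The proof is in Appendix A. The algorithm uses a precision $\eta>0$ of which every reward is an integer multiple. We also allow $\eta=0$, which means exact real arithmetic with no rounding.

**Algorithm 1: Level Sweep, Recursive Forest**

1. Set $x\gets V$, let $S$ be empty, and set $h_a\gets0$ and $\theta_a\gets0$ for all $a$.
2. While $x>0$:
   - Let $r$ be the largest element of $\mathcal V$ strictly below $x$. Compute $E$.
   - For $a\in E$, let $g_a=1-z_a^*$, where $z^*$ solves (2). Compute $\tilde g_a$ with $g_a\le\tilde g_a\le\min\{1,g_a+\eta\}$.
   - For $a\in E$, let $x_a$ be $x-(c_a-h_a)/\tilde g_a$, rounded up to a multiple of $\eta$.
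   - Set $x'\gets\max(\{r\}\cup\{x_a:a\in E\})$.
   - For $a\in E$, set $h_a\gets h_a+(x-x')\tilde g_a$.
   - If $x'>r$, append to $S$ one type $a\in E$ with $x_a=x'$, and set $\theta_a\gets x'$.
   - Set $x\gets x'$.
3. Return $S$, $\theta$ and $h$.

System (2) depends only on $S$ and on the position of $x$ among the rewards. No rounded number is ever one of its coefficients. For this reason, errors do not compound from round to round.

### 4.2 Correctness and Running Time Analysis

**Lemma 4.3 (Stability of the Sweep).** Algorithm 1 ends within $m+k$ rounds. It returns a schedule that satisfies the hypotheses of Lemma 3.5 with $\delta=\eta(V+1)$. Moreover, $\hat c_a\le h_a\le\hat c_a+\eta V$ for every type.

*Proof.* Every listed type was eligible when it was appended. As long as $x$ has not increased, each type in $S\cup E$ therefore has an outcome with reward at least $x$, or a child in $S$ listed before it. So (2) is leaky, and $\tilde g_a\ge g_a>0$ on $E$.

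We maintain that $h_a\le c_a$ and, if $\eta>0$, that $x$ is a multiple of $\eta$. These imply $x_a\le x$, and hence $x'\le x$. Since $x'\ge x_a\ge x-(c_a-h_a)/\tilde g_a$, the update preserves $h_a\le c_a$. If $a$ is appended, then $x'=x_a$ exceeds its unrounded value by at most $\eta$. So after the update
$$h_a\ge c_a-\eta, \tag{3}$$
and $h_a$ never changes again.

Each round appends a type or moves $x$ down to the next element of $\mathcal V$, which bounds the number of rounds. The listed thresholds are positive and nonincreasing, and eligibility supplies the witnesses. Thus the output is a schedule.

Now define $Y$ and $\hat c$ from the *returned* thresholds. Fix a round, with $S$ as at its start, and fix $y\in[x',x)$. The types with threshold above $y$ are exactly those in $S$. The rewards above $y$ are exactly those that are at least $x$.

Sibling subtrees are independent, so the probabilities $\Pr[Y_a\le y]$ satisfy (2). By uniqueness, $\Pr[Y_a>y]=g_a$ for $a\in E$. For $a\notin S\cup E$, we have $\Pr[Y_a>y]=0$.

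The intervals $[x',x)$ of the rounds that start with $a\notin S$ partition $[\theta_a,V)$. Since
$$\hat c_a=\int_{\theta_a}^V\Pr[Y_a>y]\,dy,$$
we obtain $\hat c_a\le h_a\le\hat c_a+\eta V$. Together with $h_a\le c_a$ and (3), this proves the lemma. ∎

In particular, the sweep with $\eta=0$ shows that an optimal policy exists and is the rule of a schedule.

*Proof of Theorem 1.1.* Add an auxiliary type $o$, counted in $m$, that occurs nowhere in the forest. It has cost $V+1$ and one outcome, with reward $0$ and the roots as children. Throughout the sweep $h_o\le V-x$, so $x_o\le0$ whenever $o$ is eligible. Hence $o$ is never listed, and $\hat c_o=\mathbb EY_o=W$.

Choose $\eta$ so that $\delta=\eta(V+1)\le\varepsilon p^m/(2T)$. This needs only $\mathrm{poly}(L,\log(1/\varepsilon))$ bits. Lemmas 4.3 and 3.5 give the claims about the rule and the reservation values. They also give $|h_o-\mathrm{OPT}|\le\eta V+\delta T\le\varepsilon$.

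Each round makes one call to Lemma 4.2(1). The levels are multiples of $\eta$ in $[0,V]$, and each $h_a$ is a sum of at most $m+k$ products of such a number with a dyadic number of polynomial length. All numbers therefore have polynomial length. ∎

The theorem bounds the time to compute the rule. The search itself may open exponentially many boxes, and this is unavoidable: consider a free infinite line whose only positive reward is exponentially rare.

The standard view of discounting as random termination gives the following consequence.

**Corollary 4.4 (Discounted Branching Bandits).** Suppose that pulling an arm of type $a$ earns $\rho_a\ge0$ and replaces the arm by a random multiset of arms. Assume finitely many types, explicitly listed finite offspring laws, a discount factor $\beta\in(0,1)$, and rational data. Then a policy within an additive $\varepsilon$ of optimal can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

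*Proof.* Put $V=\max_a\rho_a/(1-\beta)$ and $c_a=(1-\beta)V-\rho_a\ge0$. With probability $1-\beta$, a box holds reward $V$ and has no children. Otherwise it holds $0$ and has the offspring of the arm.

We may restrict attention to policies that stop on seeing $V$, as our rule does. Each opening then has expected net gain $\rho_a$, and it ends the search independently with probability $1-\beta$. So the expected payoff equals the discounted reward of the corresponding bandit policy. If that policy stops while arms remain, continuing arbitrarily cannot lower its reward. Apply Theorem 1.1. ∎

## 5 Exact Optimization for Recursive Forests

*Proof of Theorem 1.2(1).* Let $D$ be the product of the denominators in the input. A deterministic policy is a decision tree of depth at most $n$, so its expected payoff is an integer multiple of $D^{-(n+1)}$. Some deterministic policy is optimal. Theorem 1.1 with $\varepsilon<D^{-(n+1)}$ therefore returns an optimal rule. ∎

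This argument fails in general, because the payoffs of two rules can differ by a doubly exponentially small amount. For Part 2 we use instead that the output is exactly optimal for nearby costs. The perturbation model is in the style of smoothed analysis [ST04].

*Proof of Theorem 1.2(2).* Consider the at most $Q$ rules that arise from schedules. This family does not depend on the costs. By Lemma 3.4, the expected payoff of each such rule is an affine function of the cost vector.

Suppose two of these functions have a nonconstant difference $f(c)=f_0+\langle w,c\rangle$, and let $a$ maximize $|w_a|$. If $f$ vanishes within $\ell_\infty$-distance $\varepsilon$ of the perturbed vector $c$, then $|f(c)|\le m\varepsilon|w_a|$. Given the other costs, this confines $c_a$ to an interval of length $2m\varepsilon$. Choose $\varepsilon$ with $2m\varepsilon<2^{-2b}$. The interval then contains at most one of the $2^b$ possible values of $c_a$.

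By a union bound, with probability at least $1-2^{-b}Q^2$, every pair of rules compares in the same way throughout the $\varepsilon$-cube around $c$. The rule from Theorem 1.1 is optimal at some point of this cube. It is therefore the best member of the family at $c$, and the family contains an optimal policy for $c$. ∎

Part 3 is proved in Appendix B.

## 6 Truncation under Static Transition

We return to Problem 2.1, with arbitrary shape and costs.

**Assumption 6.1 (Hitting Horizon).** Every directed line of $H$ boxes contains the reward $v_k$ with probability at least $3/4$, conditionally on each possible reward of the parent of its first box. There is no conditioning if the first box is a root.

Suppose transitions are static and irreducible. Let $h$ be the largest expected time for the chain to reach $v_k$ in one or more steps, over all starting states and all trees. By Markov's inequality, the assumption holds with $H=\lceil4h\rceil+1$.

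On a fixed line, $v_k$ appears quickly. In a tree, however, a policy chooses adaptively among exponentially many lines, so a union bound fails. We show instead that an optimal policy can go deep, without passing a cheap route to $v_k$, only by repeatedly spending a large amount relative to its expected remaining loss.

### 6.1 A Bound on Repeated Spending

The process $Z$ in the next proof is modeled on the martingales of Azéma and Yor [AY79].

**Lemma 6.2 (Repeated Spending).** Let $(X_n)_{0\le n\le N}$ and $(\xi_n)_{0\le n<N}$ be adapted to a filtration $(\mathcal F_n)$, with
$$0<\delta\le X_n\le2,\qquad \xi_n\ge0,\qquad \mathbb E[X_{n+1}\mid\mathcal F_n]=X_n-\xi_n .$$
The *ratio* of a time interval $[s,s')$ is $1+(\xi_s+\dots+\xi_{s'-1})/X_s$. Let $\Pi^*$ be the largest product of ratios over a family of disjoint intervals, chosen with hindsight. Then $\mathbb E\sqrt{\Pi^*}\le\sqrt{2/\delta}$.

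*Proof.* Define $w_0=X_0$ and $w_{n+1}=\min\{w_n+\xi_n,\ X_{n+1}\}$, and put
$$\Pi_n=\prod_{i<n}\Big(1+\frac{\xi_i}{w_i}\Big),\qquad Z_n=\sqrt{\Pi_n}\cdot\frac{X_n+w_n}{2\sqrt{w_n}} .$$
For $i\ge s$, we have $w_i\le X_s+\xi_s+\dots+\xi_{i-1}$. Substituting this bound and telescoping shows that $\Pi_{s'}/\Pi_s$ is at least the ratio of $[s,s')$. Every factor of $\Pi_N$ is at least $1$, so $\Pi_N\ge\Pi^*$.

For fixed $X$, the function $w\mapsto(X+w)/(2\sqrt w)$ attains its minimum $\sqrt X$ at $w=X$. Since $w_{n+1}$ is either $w_n+\xi_n$ or this minimizer,
$$\mathbb E[Z_{n+1}\mid\mathcal F_n]\le\sqrt{\Pi_{n+1}}\cdot\frac{\mathbb E[X_{n+1}\mid\mathcal F_n]+w_n+\xi_n}{2\sqrt{w_n+\xi_n}}=Z_n .$$
Finally, $Z_0=\sqrt{X_0}\le\sqrt2$ and $Z_N\ge\sqrt{\delta\,\Pi_N}$. ∎

### 6.2 Near-Optimal Probing of the Truncated Forest

*Proof of Theorem 1.3.* Scale so that $v_k=1$. Put $\lambda=\log_2(1/\delta)\ge1$ and $B=\lceil17\lambda\rceil$, so that $t=BH$.

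We may assume that $G$ is finite. Indeed, stopping any policy after $N$ openings keeps it within $G|N$ and does not increase its cost, and its expected best reward converges as $N\to\infty$. Hence $\mathrm{OPT}(G)=\sup_N\mathrm{OPT}(G|N)$.

**The remaining loss.** Let $\pi^*$ be an optimal policy obtained by backward induction. After $n$ openings, let $\Phi_n\in[0,1]$ be the optimal conditional expectation of the final best reward minus future costs. Let $\xi_n$ be the cost that $\pi^*$ pays next. Once $\pi^*$ stops, keep $\Phi_n$ constant and set $\xi_n=0$.

Bellman's equation gives $\Phi_n=-\xi_n+\mathbb E[\Phi_{n+1}\mid\mathcal F_n]$. Thus $X_n=1-\Phi_n+\delta$ satisfies the hypotheses of Lemma 6.2.

**The price of a line.** Consider a directed line in $G|t$ that consists of $j\ge1$ blocks of $H$ boxes, with block costs $b_0,\dots,b_{j-1}$. Define its *price* as
$$\sum_{l<j}4^{-l}b_l+4^{-j}.$$
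Suppose its first box is available, and we open the line until reward $1$ appears or the line ends. By Assumption 6.1, block $l$ is entered with probability at most $4^{-l}$, and reward $1$ is missed with probability at most $4^{-j}$. So this continuation has value at least $1$ minus the price. In particular, $1-\Phi_n$ is at most the price of every such line.

**A shallow policy.** At each time, the policy $\pi'$ applies the first case that holds:

- (a) If a box of depth $t$ has been opened, it stops.
- (b) If an available box starts a line of price at most $\delta$, it runs that line as above and stops.
- (c) Otherwise it acts as $\pi^*$ does.

This policy stays within $G|t$. Let $\tau$ be the first time that (a) or (b) applies or $\pi^*$ stops. Optional stopping gives
$$\mathrm{OPT}(G)=\mathbb E\Big[\Phi_\tau-\sum_{n<\tau}\xi_n\Big].$$
Relative to $\Phi_\tau$, the policy $\pi'$ loses at most $1$ in case (a), at most $\delta$ in case (b), and nothing otherwise. It remains to show that case (a) has probability at most $\delta$.

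**Deep runs have large $\Pi^*$.** Fix a run that ends in case (a). Split the path from the root to the opened box of depth $t$ into $B$ blocks, with costs $b_1,\dots,b_B$. Let $s_i$ be the time just before the first box of block $i$ is opened, and put $s_{B+1}=\tau$. The cost paid during $[s_i,s_{i+1})$ is at least $b_i$.

Let $e_i$ be the price of the line formed by blocks $i,\dots,B$. Case (b) did not apply at time $s_i$, so
$$e_i>\delta\qquad\text{and}\qquad X_{s_i}\le e_i+\delta\le2e_i .$$

Suppose that $j=B-i+1\ge\lambda$, so that $2^{-j}\le\delta<e_i$. Then some $0\le l<j$ satisfies $b_{i+l}\ge2^{l-1}e_i$. Otherwise we would have
$$e_i=\sum_{l<j}4^{-l}b_{i+l}+4^{-j}<e_i\Big(\sum_{l<j}2^{-l-1}+2^{-j}\Big)=e_i .$$
For this $l$, the interval $[s_i,s_{i+l+1})$ covers $l+1$ blocks, and its ratio is at least
$$1+2^{l-2}\ge2^{(l+1)/4}.$$
This inequality is checked directly for $l\le2$. For $l\ge3$, it follows from $l-2\ge(l+1)/4$.

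Start at $i=1$, and repeat this step from the next uncovered block while at least $\lambda$ blocks remain. The resulting intervals are disjoint and cover more than $B-\lambda\ge16\lambda$ blocks. Hence $\Pi^*\ge2^{4\lambda}=\delta^{-4}$. By Lemma 6.2 and Markov's inequality, case (a) has probability at most $\delta^2\sqrt{2/\delta}\le\delta$.

**Running time.** The forest $G|t$ has at most $q\Delta^t$ boxes. We solve it exactly by Theorem 1.2(1). ∎

The depth is optimal up to a constant factor. Take one infinite line of free boxes with independent rewards in $\{0,1\}$, each equal to $0$ with probability $4^{-1/H}$. Assumption 6.1 holds, and truncation at depth $t$ loses exactly $4^{-t/H}$.

## 7 Conclusions

The Markovian Pandora's Box problem remains tractable on forests too large to list. With finitely many types, additive error $\varepsilon$ takes time polynomial in the description length and $\log(1/\varepsilon)$, and exact optimization is equivalent to PosSLP. With arbitrary costs and a bounded hitting horizon, logarithmic depth suffices for near-optimal search. We leave open whether, for fixed $H$ and $\Delta$, the running time in the second setting can also be made polylogarithmic in $1/\delta$.

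## A More Details from Recursive Forests

*Proof of Lemma 4.2.* Compute each monomial by repeated squaring and multiplication, introducing a new variable for each product. This preserves leakiness and gives a bijection between solutions in the unit cube. So we may assume that $F$ has degree at most two and $n=\mathrm{poly}(s)$ variables. All norms are $\ell_\infty$ norms.

Let $\mu\in(0,1]$ be the least of the nonzero coefficients and the nonzero numbers $1-F_a(\mathbf 1)$, and put $\gamma=\mu^n$. The iterates $F^i(\mathbf 1)$ decrease with $i$. If $a\to b$, then $1-F^{i+1}(\mathbf 1)_a\ge\mu\,(1-F^i(\mathbf 1)_b)$. Following the paths in Definition 4.1 gives
$$F^n(\mathbf 1)\le(1-\gamma)\mathbf 1. \tag{4}$$

**Uniqueness.** The iterates $F^i(0)$ increase to the least solution $z^*$. By (4), every solution in the cube is at most $(1-\gamma)\mathbf 1$. Suppose $z'\ne z^*$ is one. Choose $\alpha>1$ so that $y=z^*+\alpha(z'-z^*)$ has largest coordinate $1$.

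Along this ray, each coordinate of $F(z)-z$ is convex and vanishes at $z^*$ and $z'$. Hence $y\le F(y)$, and so $y\le F^n(y)\le(1-\gamma)\mathbf 1$. This is a contradiction.

**Conditioning.** Put $d=\mathbf 1-z^*\in[\gamma,1]^n$, and let $J=F'(z^*)$ be the Jacobian. All terms in the expansions of $F(z^*+d)$ and $F^n(z^*+d)$ are nonnegative. Therefore
$$z^*+Jd\le\mathbf 1,\qquad z^*+J^nd\le(1-\gamma)\mathbf 1 .$$
Thus $Jd\le d$ and $J^nd\le(1-\gamma)d$, which give $\sum_{i\ge0}J^id\le(n/\gamma)d$.

For $0\le z\le z^*$ we have $0\le F'(z)\le J$. It follows that $(I-F'(z))^{-1}=\sum_iF'(z)^i$ exists, is nonnegative, and has norm at most $\Lambda=n/\gamma^2$.

**Newton's method.** For $0\le z\le z^*$, put $e=z^*-z$ and $\mathcal N(z)=z+(I-F'(z))^{-1}(F(z)-z)$. Since $F$ is quadratic, $F(z^*)-F(z)=\frac12(J+F'(z))e$. Rearranging gives
$$z^*-\mathcal N(z)=\tfrac12(I-F'(z))^{-1}(J-F'(z))\,e\ \ge\ 0 .$$
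We have $(J-F'(z))d\le(I-F'(z))d$ and $\|J-F'(z)\|\le2\|e\|$. Consequently,
$$e\le\alpha d\ \Longrightarrow\ z^*-\mathcal N(z)\le\tfrac\alpha2\,d,\qquad\text{and}\qquad\|z^*-\mathcal N(z)\|\le\Lambda\|e\|^2. \tag{5}$$

Start at $z=0$, where $\alpha=1/\gamma$ is valid. After each step, replace negative coordinates by $0$. This keeps $z$ in $[0,z^*]$ and does not increase the error.

For Part 1, also round each iterate down to a multiple of $2^{-b}$. One step then replaces $\alpha$ by $\alpha/2+2^{-b}/\gamma$. After $b$ steps the error is at most $3\cdot2^{-b}/\gamma$, so $b=j+\lceil\log_2(3/\gamma)\rceil$ suffices. Each step solves a linear system of polynomial encoding length.

For Part 2, do not round. After $\lceil\log_2(2\Lambda/\gamma)\rceil$ steps we have $\Lambda\|e\|\le1/2$. By (5), each further step replaces $\Lambda\|e\|$ by at most its square. So $j$ more steps suffice. ∎

## B More Details from Exact Optimization

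Lemmas B.1 and B.2 together prove Theorem 1.2(3).

### B.1 Reduction to PosSLP

We use two known facts.

- **Simulation** [ABKM09]. A polynomial-time algorithm with unit-cost exact rational arithmetic and comparisons, and with binary input and output, can be simulated in polynomial time with a PosSLP oracle.
- **Separation** (from quantifier elimination [BPR06, Chapter 14]). Consider an existential formula over the reals of length $s$, with one free variable, built from integer polynomial equations and inequalities of degree at most two. If exactly one real $\zeta$ satisfies it, then $\zeta$ is a root of a nonzero integer polynomial whose coefficients have $2^{\mathrm{poly}(s)}$ bits. Hence $\zeta=0$ or $|\zeta|\ge2^{-2^{\mathrm{poly}(s)}}$.

**Lemma B.1 (Upper Bound).** With a PosSLP oracle, one can compute an optimal priority rule and decide whether $\mathrm{OPT}>0$ in polynomial time.

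*Proof.* We simulate Algorithm 1 with $\eta=0$, including the auxiliary type $o$, so that finally $h_o=\mathrm{OPT}$. The list, the positions of the thresholds relative to $\mathcal V$, and the sign of $h_o$ are determined by polynomially many comparisons.

Suppose the earlier comparisons have been resolved. Then the systems (2) met so far are known explicitly. Let $z^*$ concatenate their solutions, in the quadratic form of Appendix A. Store numerators and denominators separately. The next comparison then asks for the sign of $P(z^*)$, where $P$ is given by a division-free straight-line program of polynomial length $\ell$.

The number $P(z^*)$ is uniquely defined by an existential formula of polynomial length. The formula consists of the fixed-point equations, the constraints $0\le z\le\mathbf 1$, and one equation per instruction. So $P(z^*)$ is zero or has absolute value at least $\omega=2^{-2^{\mathrm{poly}(L)}}$.

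The polynomial $P$ has degree at most $2^\ell$, and the absolute values of its coefficients sum to at most $2^{2^\ell}$. It is therefore $2^{\ell+2^\ell}$-Lipschitz on the unit cube. By Lemma 4.2(2), polynomially many rational operations give a point $z$ with $|P(z)-P(z^*)|<\omega/2$.

We compute $\omega$ by repeated squaring. Comparing $P(z)$ with $\pm\omega/2$ then determines the sign of $P(z^*)$, including the case of zero. The simulation fact completes the proof. ∎

### B.2 Reduction from PosSLP

The encoding of arithmetic by branching probabilities follows the approach of [EY09].

**Lemma B.2 (Lower Bound).** Given a straight-line program with output $N$, one can construct in polynomial time a finite recursive forest with one root, at most two children per box, rewards in $\{0,1,2\}$ and all costs $1/2$, with the following properties. If $N>0$, then $\mathrm{OPT}>0$. Otherwise $\mathrm{OPT}=0$, and every policy that opens the root has negative expected payoff.

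*Proof.* Replace $N$ by $2N-1$. This preserves positivity and ensures $N\ne0$.

Call the probability that all rewards in the tree of a box are $0$ the *weight* of its type. Take any nonnegative rational combination of products of at most two existing weights, with coefficients summing to at most $1/2$. We can create a type with this weight as follows.

- Each term becomes an outcome with reward $0$, with its coefficient as the probability and its factors as the children.
- With probability $1/2$, the box has reward $2$ and no children.
- With the remaining probability, it has reward $1$ and no children.

All types except the root are built in this way.

**Arithmetic.** Represent each integer in the program as $(u-v)/d$, where $u,v,d$ are weights and $d>0$. For the constant $1$, take $(u,v,d)=(\frac14,0,\frac14)$. For a sum and a product, take respectively
$$\tfrac14\big(u_1d_2+u_2d_1,\ v_1d_2+v_2d_1,\ d_1d_2\big),\qquad \tfrac14\big(u_1u_2+v_1v_2,\ u_1v_2+v_1u_2,\ d_1d_2\big).$$
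For a difference, swap $u_2$ and $v_2$ in the sum.

**Complements.** Number these weights $z_1,z_2,\dots$ in order of creation. Each $z_i$ is $\frac14$ times a sum of $\nu_i\le2$ monomials, each equal to $1$ or to $z_jz_l$ with $j,l<i$. We create types of weight $\bar z_i=4^{-i}(1-z_i)$. Since $1-z_jz_l=(1-z_j)+z_j(1-z_l)$, we have
$$\bar z_i=4^{-i}\Big(1-\frac{\nu_i}4\Big)+\frac14\sum_{z_jz_l}\big(4^{j-i}\,\bar z_j+4^{l-i}\,z_j\bar z_l\big),$$
where the sum runs over the nonconstant monomials of $z_i$. The coefficients total at most $\frac14+\frac14$, as required.

**The root.** Let $u=z_i$ and $v=z_j$ belong to the output. The root has reward $0$ and three outcomes:

- with probability $(1-4^{-i})/2$, it has no child;
- with probability $1/2$, it has one child of weight $\bar z_i$;
- with probability $4^{-i}/2$, it has one child of weight $z_j$.

Its tree contains a positive reward with probability
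$$g=\tfrac12+\tfrac12\,4^{-i}(u-v).$$

Give every other type the threshold $1$. For such a box, $Y>1$ holds exactly when its own reward is $2$, so its implied cost is $1/2$. At the root, $Y\in\{0,1\}$ and $\Pr[Y=1]=g$. The forest is finite, so every policy stops.

If $N>0$, then $g>1/2$. Give the root the threshold $1-1/(2g)$, so that its implied cost is $1/2$. Lemma 3.2 gives $\mathrm{OPT}=W=g-1/2>0$.

If $N<0$, then $g<1/2$. Give the root the threshold $0$, so that its implied cost is $g$ and $W=0$. By Lemma 3.2, $\mathrm{OPT}=0$, and a policy that opens the root has expected payoff at most $g-1/2<0$. ∎

Thus either the sign of $\mathrm{OPT}$ or the first action of an optimal rule decides the PosSLP instance.
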